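\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{Prior volume determines the test error of the Gibbs algorithm\\ for linear models, down to zero temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-temperature bounds for the Gibbs algorithm control the test error from above by the prior volume of hypotheses which fit the sample. We show that, for linear classifiers with a log-concave prior, ratios of such volumes determine the test error. At all but a vanishing fraction of sample sizes $n$, with high probability, the error of a single random interpolator differs by $o(1)$ from an explicit function of the sample, whenever the interpolators have prior volume at least $e^{-O(n)}$. Nothing is assumed about the data distribution, and the convergence is uniform in the dimension, the features and the prior. In particular, almost all interpolators have nearly the same test error. The result covers Gaussian process classifiers and extends to positive temperatures. Exceptional sample sizes do occur, and without log-concavity no function of the sample and the hypothesis can give such a guarantee.
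\end{abstract}

\section{Introduction}

The Gibbs algorithm draws a hypothesis from a prior which has been discounted exponentially in the training error. At zero temperature it returns a random interpolator, that is, a draw from the prior conditioned on making no training errors. Maurer \cite{maurer25} bounds the generalization gap of a single draw, at any temperature, by the prior volume of hypotheses with similar or smaller training error. If the interpolators of $n$ examples have volume $e^{-\Lambda}$, the resulting bound on the test error is about $\Lambda/n$.

That work leaves the size of the actual error open. It asks for lower bounds, notes that its exponentially small volumes seem impossible to compute, and gives a useful guarantee only when $\Lambda$ is a small fraction of $n$. There is reason to hope for a sharper statement. In experiments with linear and random feature classifiers, Theisen, Klusowski and Mahoney \cite{theisen} found that the test errors of interpolators concentrate at a single value, and they conjectured that this is a general phenomenon. The existing proofs of such concentration rely on specific models of the data.

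This paper proves concentration for arbitrary data and identifies the value. Let $V_0$ be the prior volume of the interpolators, and let $V_i$ be the volume of the classifiers whose only training error is the $i$-th example. For linear classifiers with a log-concave prior we show that, at most sample sizes, a random interpolator $h$ has with high probability the test error
\begin{equation}\label{informal}
L(h)=\frac1n\sum_{i=1}^n\frac{V_i}{V_0+V_i}+o(1),
\end{equation}
as soon as $V_0\ge e^{-Bn}$ for an arbitrary constant $B$. The $o(1)$ depends neither on the dimension nor on the features, the prior or the data distribution. Equation (\ref{informal}) is both an upper and a lower bound. Its right hand side can be evaluated by log-concave sampling. It remains valid for noisy or random labels, where $\Lambda/n$ is too large to be informative.

The right hand side of (\ref{informal}) is the leave-one-out error, and the identity of its expectation with the expected test error at $n-1$ examples is classical. The difficulty lies in the statement for one sample and one draw, since hard constraints provide neither curvature nor a fixed scale from which stability could be derived. The statement is in fact false for general priors. Our proof for log-concave priors gives uniform convergence, but no rate of practical use.

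After the notation is fixed, Section \ref{main} states the theorem and reduces it to a decorrelation property of the posterior, which is proved in the appendix. Section \ref{interp} interprets the result, Section \ref{beyond} shows that it fails without log-concavity, and Section \ref{related} discusses earlier work.

\section{Preliminaries}\label{prelim}

Examples $x$ are drawn from a probability measure $\mu$ on a measurable space $\mathcal X$, and $\E_x$ denotes expectation in an independent $x\sim\mu$. Hypotheses are vectors $h\in\R^d$. A probability measure on $\R^d$ is called \emph{log-concave} here if it has a log-concave density. The prior $\pi$ is log-concave, except in Section \ref{beyond}. We write $G(f)=\int f\,dG$, and $G\le cP$ means that $dG/dP\le c$.

Every example comes with a vector $a_x\in\R^d\setminus\{0\}$ and a non-decreasing, log-concave function $\chi_x:\R\to[0,1]$, both measurable in $x$. We set
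\[
w_x(h)=\chi_x(\langle a_x,h\rangle),\qquad L(h)=1-\E_x w_x(h).
\]
The collection $(d,\pi,\mu,a,\chi)$ is called a \emph{model}. For a sample $\x=(x_1,\dots,x_n)$, the partition function, its negative logarithm and the \emph{Gibbs posterior} are
\[
Z(\x)=\pi\Big(\prod_{i=1}^n w_{x_i}\Big),\qquad \Lambda(\x)=-\ln Z(\x),\qquad d\hat G(\x)=\frac{1}{Z(\x)}\prod_{i=1}^n w_{x_i}\,d\pi .
\]
If $Z(\x)=0$ we set $\hat G(\x)=\pi$. The posterior is always log-concave, and $\Lambda$ does not decrease when examples are added. There are two main cases.

\emph{Zero temperature.} Let $x=(z,y)$ with $y\in\{-1,1\}$, let $a_x=y\Phi(z)$ for some feature map $\Phi$, and let $\chi_x=1_{(0,\infty)}$. Then $Z(\x)$ is the volume of the interpolators, $\hat G(\x)$ is the law of a random interpolator, and $L(h)$ is the probability of misclassification.

\emph{Positive temperature.} Let $\chi_x=e^{-\eta\ell}$, where $\ell\ge0$ is convex and non-increasing, such as the hinge or the logistic loss. Then $\hat G(\x)$ is the Gibbs posterior at inverse temperature $\beta=\eta n$, and $L$ is the risk for the bounded loss $1-e^{-\eta\ell}$.

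With $\x^{\setminus i}$ denoting the sample without $x_i$, we define, whenever $Z(\x)>0$,
\begin{equation}\label{defR}
R(\x)=1-\frac1n\sum_{i=1}^n\frac{Z(\x)}{Z(\x^{\setminus i})}=1-\frac1n\sum_{i=1}^n\hat G(\x^{\setminus i})(w_{x_i}).
\end{equation}

\section{A two-sided generalization bound}\label{main}

\begin{theorem}\label{thm}
For all $B,\epsilon>0$ there is $N_0=N_0(B,\epsilon)$ such that the following holds for every $N\ge N_0$ and every model. For all but at most $\epsilon N$ of the sample sizes $n\in\{1,\dots,N\}$, with probability at least $1-\epsilon$ in $\x\sim\mu^n$ and $h\sim\hat G(\x)$,
\[
\Lambda(\x)\le BN\quad\Longrightarrow\quad |L(h)-R(\x)|\le\epsilon .
\]
\end{theorem}

For the proof let $x_1,x_2,\dots$ be iid, and let $\Lambda_m$ and $G_m$ be the values of $\Lambda$ and $\hat G$ on the first $m$ examples. Let $\mathcal E_m$ be the event $\{\Lambda_m\le BN\}$. These events decrease with $m$. From now on $o(1)$ is a quantity which tends to zero as $N\to\infty$, \emph{uniformly over all models}. For a probability measure $G$ on $\R^d$ define
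\[
c(G,x)=\E_{x'}\big|\Cov_G(w_x,w_{x'})\big|\in[0,1].
\]
The core of the paper is the fact that, under the posterior, the errors on two new examples are nearly uncorrelated.

\begin{proposition}\label{decor}
For every $B>0$ we have $\frac1N\sum_{m=0}^{N-1}\E\big[1_{\mathcal E_m}\,\E_x c(G_m,x)\big]=o(1)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $v(\x,x)=1\{\Lambda(\x)\le BN\}\,\hat G(\x)(w_x)$, which is symmetric in the entries of $\x$. Put $\theta_0=0$ and
\[
\theta_n=\E\,\big|v((x_1,\dots,x_n),x)-v((x_1,\dots,x_{n-1}),x)\big| .
\]
On $\mathcal E_n$ we have
\[
G_n(w_x)-G_{n-1}(w_x)=e^{\Lambda_n-\Lambda_{n-1}}\Cov_{G_{n-1}}(w_{x_n},w_x).
\]
Fix $A>0$. Along any sequence of examples there is at most one $n$ for which $\mathcal E_{n-1}$ holds and $\mathcal E_n$ fails. There are at most $BN/A$ values of $n$ for which $\mathcal E_n$ holds and $\Lambda_n-\Lambda_{n-1}>A$. By Proposition \ref{decor},
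\[
\frac1N\sum_{n=1}^N\theta_n\le\frac1N+\frac BA+e^A\,o(1).
\]
Since $A$ is arbitrary, the left hand side is $o(1)$.

For $\x\sim\mu^n$ let $\Delta_i=v(\x^{\setminus i},x_i)-\E_xv(\x^{\setminus i},x)$. For $j\ne i$ let $\Delta_i'$ be the same expression with $x_j$ deleted as well. Then $\E\Delta_i'\Delta_j=0$, because $\Delta_j$ is centered in $x_j$ and $\Delta_i'$ does not depend on $x_j$. Hence $\E\Delta_i\Delta_j\le\E|\Delta_i-\Delta_i'|\le2\theta_{n-1}$, and
\[
\E\Big|\frac1n\sum_{i=1}^nv(\x^{\setminus i},x_i)-\E_xv(\x,x)\Big|\le\sqrt{1/n+2\theta_{n-1}}+\theta_n .
\]
On $\mathcal E_n$ all the indicators in this expression equal one, so the absolute value is $|R(\x)-G_n(L)|$. Moreover $\Var_{G_n}L=\E_x\E_{x'}\Cov_{G_n}(w_x,w_{x'})\le\E_xc(G_n,x)$. Averaging over $n$ and using Proposition \ref{decor} again, we obtain
\begin{equation}\label{average}
\frac1N\sum_{n=1}^N\E\big[1_{\mathcal E_n}\,G_n\big(|L-R(\x)|\big)\big]=o(1).
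\end{equation}
Choose $N_0$ so that this is at most $\epsilon^3$, and apply Markov's inequality twice.
\end{proof}

The proof of Proposition \ref{decor} rests on the following idea. We split the margin $\langle a_x,h\rangle$ of a new example into a part $u_x$, carried by a bounded number of directions, and a remainder $\xi_x$, spread over many directions. By concentration of log-concave measures the remainder is nearly independent of everything else (Appendix \ref{split}). So all correlations between examples pass through $u$. If $w_x$ depended appreciably on $u_x$, then adding $x$ to the sample would push $u_x$ upwards, and $u$ would overfit. But the values of $u$ which a short run of examples can reach lie in a convex set with small projections, and such a set cannot overfit (Appendix \ref{nofit}). Appendix \ref{proofdecor} combines the two facts.

We close the section with three remarks.

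1. The condition on $\Lambda(\x)$ concerns only the observed sample. The theorem does not assume that the data are separable, that the prior is well specified, or that the features are bounded.

2. The theorem also holds for a Gaussian process prior with a feature map into $\ell^2$. If the features are truncated to $d$ coordinates, then $w_x$ converges in probability as $d\to\infty$, and so do $Z$, $R$ and the posterior integrals on $\{Z>0\}$. As (\ref{average}) is uniform in $d$, it passes to the limit by Fatou's lemma, starting from $2B$ in place of $B$. (A vanishing $a_x$ can be replaced by any vector together with a constant $\chi_x$.) This includes the infinite-width limits of neural networks.

3. The number $N_0$ comes from two nested pigeonhole arguments and is astronomically large. The content of the theorem is that it depends on $B$ and $\epsilon$ alone.

\section{Interpretation of Theorem \ref{thm}}\label{interp}

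\subsection{Typical interpolators}

The quantity $R(\x)$ does not depend on $h$. At zero temperature the theorem therefore says that, outside a set of small relative volume, all interpolators have the same test error up to $o(1)$. This proves the concentration observed in \cite{theisen} for linear and random feature classifiers, at most sample sizes and under the volume condition. The set of interpolators may still contain very good and very bad classifiers, and two typical interpolators may disagree on many inputs.

The same argument applies to the error on any fixed part $S$ of the population, since $\Var_G\big(\E_x[1_S(x)w_x]\big)\le\E_xc(G,x)$.

\subsection{The volume of near-minimizers}

At zero temperature $Z(\x^{\setminus i})=V_0+V_i$, so (\ref{defR}) is the sum in (\ref{informal}). Let $\hat\varphi(r)$ be the prior volume of the classifiers with training error at most $r$, the function on which the bounds of \cite{maurer25} are built. Then $V_0=\hat\varphi(0)$ and $\sum_iV_i=\hat\varphi(1/n)-\hat\varphi(0)$. Jensen's inequality gives the following.

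\begin{corollary}
At zero temperature, on the event of Theorem \ref{thm} and if $\Lambda(\x)\le BN$,
\[
L(h)\le\frac{\hat\varphi(1/n)-\hat\varphi(0)}{\hat\varphi(1/n)+(n-1)\hat\varphi(0)}+\epsilon .
\]
If all the $V_i$ are equal, then the fraction is within $\epsilon$ of $L(h)$.
\end{corollary}

This bound depends only on the ratio $\hat\varphi(1/n)/\hat\varphi(0)$. A set of minimizers of tiny volume generalizes well if it grows slowly when one error is allowed. By (\ref{informal}) the converse also holds: if $V_i$ is comparable to $V_0$ or larger for many $i$, then the typical interpolator has a large error. In this relative sense, width of the set of minimizers is both necessary and sufficient for generalization.

The small volumes themselves never have to be computed. Pick $i$ at random, draw $g\sim\hat G(\x^{\setminus i})$ and record $1-w_{x_i}(g)$. The result lies in $[0,1]$ and has mean $R(\x)$. So $O(\epsilon^{-2})$ repetitions estimate $R(\x)$ to accuracy $\epsilon$ with high probability. Each needs one draw from a log-concave measure, for which polynomial-time algorithms are available under the usual oracle assumptions \cite{lovasz}.

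\subsection{Margins and random labels}

The volume condition is weak, and it can be checked from the margin $\gamma=\sup_{|h|=1}\min_i\langle a_{x_i},h\rangle$ of the sample.

\begin{proposition}
Let the temperature be zero, let $\pi$ be standard Gaussian and let $|a_x|\le1$. If $\gamma>0$, then
\[
\Lambda(\x)\le\frac1{2\gamma^2}+\frac{2n}5 .
\]
If the Gram matrix of the $\Phi(z_i)$ has least eigenvalue $\tau>0$, then $\Lambda(\x)\le(1/(2\tau)+2/5)\,n$ for every labeling.
\end{proposition}

\begin{proof}
Take $h^*$ with $|h^*|=1/\gamma$ and $\langle a_{x_i},h^*\rangle\ge1$ for all $i$. Let $S=\{h:|\langle a_{x_i},h\rangle|<1\text{ for all }i\}$. Every element of $h^*+S$ interpolates. As $S$ is symmetric, $\pi(h^*+S)\ge e^{-|h^*|^2/2}\pi(S)$. By \v Sid\'ak's inequality \cite{sidak}, $\pi(S)\ge\prod_i\pi\{|\langle a_{x_i},h\rangle|<1\}\ge0.68^n\ge e^{-2n/5}$. For the second claim, the equations $\langle a_{x_i},h\rangle=1$ have a solution with $|h|^2\le n/\tau$, so $\gamma^{-2}\le n/\tau$.
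\end{proof}

Thus Theorem \ref{thm} applies to margins of order $1/\sqrt n$ with an arbitrarily small constant, where margin bounds are vacuous. With a well-conditioned kernel it applies to true, noisy and random labels alike, and it gives the correct error in each case.

\subsection{Positive temperatures and reproducibility}

At positive temperature Jensen's inequality gives $\Lambda(\x)\le\eta\sum_i\pi(\ell(\langle a_{x_i},\cdot\rangle))$. If the prior mean of the loss is bounded, the volume condition is therefore automatic at $\beta=\eta n$, for every fixed $\eta$. Two examples with $d=1$ and $\chi_x(s)=e^{-(1-s)_+}$, the hinge loss at $\beta=n$, explain the form of the theorem.

\emph{Some sample sizes must be excluded.} Let $a_x=1$, and let $\pi$ have density proportional to $e^{-n_1h}$ on $[0,1]$. Then $\Lambda\le n$ and $L(h)=1-e^{h-1}$. At $n=n_1$ the posterior is uniform on $[0,1]$, so $L(h)$ does not concentrate, however large $n_1$ is. This is a first-order phase transition in the sample size. Theorem \ref{thm} shows that sample sizes of this kind are always rare.

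\emph{The test error need not be reproducible.} Let $\pi$ be uniform on $[-1/2,1/2]$, and let $a_x$ equal $2$ or $-1$ with probabilities $1/3$ and $2/3$. Then $\Lambda\le2n$, and the posterior density is proportional to $\exp(h\sum_ia_{x_i})$. It concentrates at $1/2$ or at $-1/2$, each with probability tending to $1/2$, and $L(1/2)\ne L(-1/2)$. So $R(\x)$ cannot be replaced by a number which depends only on the model and on $n$.

\section{Beyond log-concave priors}\label{beyond}

For general priors the theorem fails, even for linear classifiers and even if $R(\x)$ is replaced by an arbitrary function of the sample and the hypothesis. The construction uses a prior with polynomial tails on many unrelated classifiers, in the manner of Gr\"unwald and Langford \cite{grunwald}.

\begin{proposition}\label{negative}
Let $d=4^N$, let $\pi$ give mass proportional to $j^{-2}$ to the $j$-th basis vector $e_j$, and let $a_x=x\in\{-1,1\}^d$ and $\chi_x=1_{(0,\infty)}$. For any functions $R_1,\dots,R_N$ of $(h,\x)$ there is a distribution $\mu$ such that
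\[
\frac1N\sum_{n=1}^N\Pr_{\x\sim\mu^n,\ h\sim\hat G(\x)}\Big\{\Lambda(\x)\le4n\ \text{ and }\ |L(h)-R_n(h,\x)|\ge\tfrac18\Big\}\ge\frac1{240}.
\]
\end{proposition}

\begin{proof}
We choose $\mu$ at random. Independently for each $j$, let $t_j=1/2$ with probability $p_j=j^{-1/2}/2$, and $t_j=1/4$ otherwise. Under $\mu$ the coordinates are independent, and the $j$-th equals $1$ with probability $t_j$. Then $L(e_j)=1-t_j$. Fix $n\le N$. Averaged over $\mu$, the $e_j$ interpolate independently, with probabilities $r_j=p_j2^{-n}+(1-p_j)4^{-n}\ge4^{-n}$.

Let $J=\{j:4^{n-1}<j\le4^n\}$ and consider three independent events.
\begin{itemize}
\item No $e_j$ with $j\le4^{n-1}$ interpolates. This has probability at least $1/4$, since these $r_j$ sum to at most $3/4$.
\item Some $e_j$ with $j\in J$ interpolates. This has probability at least $1-e^{-3/4}\ge1/2$.
\item The sum of $j^{-2}$ over the interpolators with $j>4^n$ is at most $4\cdot16^{-n}$. This has probability at least $1/2$ by Markov's inequality, since $r_j\le2\cdot4^{-n}$ for these $j$.
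\end{itemize}
On their intersection $\Lambda\le\ln(2\cdot16^n)\le4n$, and the posterior mass of $J$ is at least $1/5$. So with probability at least $1/80$ we have $\Lambda\le4n$ and $h=e_j$ for an interpolator with $j\in J$.

For $j\in J$ both summands of $r_j$ lie between $4^{-n}/2$ and $4^{-n}$. Given such a pair $(h,\x)$, each of the values $L(h)=1/2$ and $L(h)=3/4$ therefore has conditional probability at least $1/3$. Any estimate misses one of them by at least $1/8$. Average over $n$, and fix a $\mu$ which attains at least the mean.
\end{proof}

\section{Related work}\label{related}

Bounds in terms of the prior volume of the interpolators go back to McAllester \cite{mcallester}. Maurer \cite{maurer25} gives single-draw bounds at all temperatures, and Maurer, Mirzaei and Pontil \cite{mmp} express the log-volume as an integral of training errors over temperature. These are upper bounds. Haussler, Kearns and Schapire \cite{hks} relate ratios of successive volumes to the expected error of the Gibbs algorithm.

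Concentration of the test error is a standard prediction of the replica-symmetric theory of the perceptron, begun by Gardner \cite{gardner} and made rigorous for independent random patterns by Shcherbina and Tirozzi \cite{st}. Theisen et al.\ \cite{theisen} analyze a simple correlated model, and Chen and El Alaoui \cite{chen} treat linear classifiers under Gaussian models of the data. These results also compute the limiting value from the model, which Theorem \ref{thm} does not. Barbier, Panchenko and S\'aenz \cite{bps} prove replica symmetry for general log-concave Gibbs measures, under regularity conditions and with a small perturbation of the Hamiltonian. Proposition \ref{decor} is a form of replica symmetry for the unperturbed posterior, with hard constraints and arbitrary data.

The passage from stability to the accuracy of leave-one-out estimates, used in Section \ref{main}, is due to Rogers and Wagner \cite{rogers}; see also \cite{be}. Leave-one-out estimates have been studied for Gaussian process classifiers by Opper and Winther \cite{opper}, for Bayesian models of fixed dimension by Watanabe \cite{watanabe}, and for smooth regularized estimators in high dimension by Rahnama Rad and Maleki \cite{rad}. Campi and Garatti \cite{campi} obtain distribution-free two-sided bounds for a class of compression schemes, which includes support vector machines. Gastpar, Nachum, Shafer and Weinberger \cite{gastpar1,gastpar2} show that many overparametrized algorithms have no tight generalization bound, and that stable ones do. Theorem \ref{thm} places a natural class of interpolating algorithms on the positive side of their question, without assuming stability.

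The use of randomness in the sample to exclude coexisting phases follows Imry and Ma \cite{imry} and Aizenman and Wehr \cite{aw}. The volume estimate of Appendix \ref{nofit} is related to the dual Sudakov minoration for log-concave measures of Mendelson, Milman and Paouris \cite{sudakov}.

\section{Conclusion and future directions}

For linear classifiers with log-concave priors, the test error of a single draw from the Gibbs posterior is asymptotically an explicit function of prior volumes, at most sample sizes and down to zero temperature. This supplies a matching lower bound and a computable expression, and it shows that random interpolators have a typical error whatever the data.

The main shortcoming is the rate, and it would be valuable to know whether the error in (\ref{average}) is polynomially small. We also do not know whether the condition $\Lambda=O(n)$ can be removed. Networks with trained hidden layers are not covered. Proposition \ref{negative} shows that a result for them has to use some property of their prior.

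\appendix

\section{Notation and tools}\label{tools}

For a log-concave $G$ with covariance matrix $\Sigma$, let $\sigma_x(G)^2=\Var_G\langle a_x,\cdot\rangle$. Let $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$ be the eigenvalues of
\[
\E_x\big[\sigma_x(G)^{-2}\,\Sigma^{1/2}a_xa_x^\top\Sigma^{1/2}\big],
\]
with $\lambda_i=0$ for $i>d$. They sum to one, so $\lambda_i\le1/i$.

A model is in \emph{normal position} for $G'$ if $G'$ has mean zero and identity covariance, $|a_x|=1$ for all $x$, and $\E_xa_xa_x^\top=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where $\lambda_i=\lambda_i(G')$. This can always be arranged by an affine change of the variable $h$, if we absorb a shift and a positive factor into each $\chi_x$. Such a change preserves $w_x$, $c(G,x)$ and the ratios $\sigma_x(G)/\sigma_x(G')$. In normal position, given an index $j$, we write
\[
u_x(h)=\sum_{i\le j}a_{x,i}h_i,\qquad \xi_x(h)=\sum_{i>j}a_{x,i}h_i .
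\]

We use the following known results. Here $C_0$ and $c_0$ are absolute constants.

(T1) Surjective linear images of log-concave measures are log-concave. A log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$ \cite[Lemma 5.5]{lovasz}. Since Gaussians maximize entropy, any density on $\R^k$ with covariance $\Sigma$ has supremum at least $((2\pi e)^k\det\Sigma)^{-1/2}$.

(T2) If $Y$ is a log-concave random vector and $F$ is $1$-Lipschitz, then $\Var F(Y)\le C_0\|\Cov Y\|_{\mathrm{HS}}$, where the norm is the Hilbert--Schmidt norm. This follows from the isoperimetric bound of Lee and Vempala \cite{lee} and Cheeger's inequality.

(T3) A set $\mathcal F\subseteq[0,1]^m$ is said to \emph{$\gamma$-shatter} a set $I$ of coordinates if there are levels $b_i$ such that, for every $I'\subseteq I$, some $f\in\mathcal F$ has $f_i\le b_i$ on $I'$ and $f_i\ge b_i+\gamma$ on $I\setminus I'$. Let $0<r<1$. If $\mathcal F$ does not $c_0r$-shatter any set of $k$ coordinates, then it can be covered by $(2/r)^{C_0k}$ balls of radius $r$ in the norm $(m^{-1}\sum_if_i^2)^{1/2}$ \cite[Theorem 1]{mv}.

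\section{Splitting the margin}\label{split}

The first lemma says that, for a suitable $j$, the remainder $\xi_x$ behaves like independent noise. Its law is the same under all measures with bounded density.

\begin{lemma}\label{lemsplit}
For all $p\ge0$, $\kappa>0$ and $D\in\mathbb N$ there is an integer $D'>D$ with the following property. Let $P$ and $G'\le e^pP$ be log-concave, and let the model be in normal position for $G'$. Then there is $j\in[D,D']$ such that
\begin{equation}\label{indep}
\E_x\Big|Q\Big(\phi_x(u_x)\big[\chi_x(u_x+\xi_x)-\psi_x(u_x)\big]\Big)\Big|\le\kappa,\qquad\text{where }\ \psi_x(s)=G'\big(\chi_x(s+\xi_x)\big).
\end{equation}
This holds for every signed measure $Q$ with $|Q|\le e^pP$, and for all measurable families of non-decreasing functions $\chi_x:\R\to[0,1]$ and $1$-Lipschitz functions $\phi_x:\R\to[0,1]$.
\end{lemma}

\begin{proof}
Below $C$ denotes constants which depend only on $p$. Let $l=\langle a,\cdot\rangle$ with $|a|=1$, and let $\sigma^2=\Var_Pl$. Then
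\[
1+P(l)^2=G'\big((l-P(l))^2\big)\le e^p\sigma^2 .
\]
By (T1) the density of $l$ under $G'$ is at most $e^p/\sigma$, and its variance is one, so $\sigma\le C$. It follows that $P(l^2)\le C$, and that the density of $l$ under $P$ is at most $C$.

\emph{Choice of $j$.} Let $r\in(0,1)$, to be fixed at the end, and let $\rho=r^2$. For each $j$ partition the ball of radius $\sqrt{j/\rho}$ in $\R^j$ into $J(j)$ cells of diameter at most $\rho$. Let $j'(j)$ be an integer larger than both $j$ and $(J(j)/\rho)^4$. Starting from $D$, iterate the map $j\mapsto j'(j)$ exactly $\lceil\rho^{-2}\rceil$ times, and call the result $D'$. Since the $\lambda_i$ sum to one, some consecutive iterates $j<j'$ satisfy $\sum_{j<i\le j'}\lambda_i\le\rho^2$. If $j\ge d$, then $\xi_x=0$ and there is nothing to prove. Otherwise let $\zeta_x=\sum_{i>j'}a_{x,i}h_i$. Then
\[
\E_xP\big((\xi_x-\zeta_x)^2\big)\le C\rho^2 .
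\]

\emph{Lipschitz functions.} Suppose first that every $\chi_x$ is $(1/r)$-Lipschitz. We make three changes in the left hand side of (\ref{indep}), each of which alters it by at most $C\rho/r$.
\begin{itemize}
\item We replace $\xi_x$ by $\zeta_x$, also in the definition of $\psi_x$.
\item We discard the $h$ for which $(h_1,\dots,h_j)$ lies outside the ball. They have $P$-measure at most $C\rho$.
\item On each cell we replace $(h_1,\dots,h_j)$ by a fixed point of the cell.
\end{itemize}
On a cell $S$ the variable $u_x$ has now become a constant $s_x$. With $f_x(\cdot)=\phi_x(s_x)\chi_x(s_x+\cdot)$, the cell contributes
\[
Q\big(1_S[f_x(\zeta_x)-G'(f_x(\zeta_x))]\big)=\Cov_P\big(g,f_x(\zeta_x)\big),\qquad g=1_S\frac{dQ}{dP}-Q(S)\frac{dG'}{dP}.
\]
Here $P(g)=0$, $|g|\le C$, and $g$ does not depend on $x$. Let $\varepsilon_x$ be the sign of this covariance and let $F=\E_x[\varepsilon_xf_x(\zeta_x)]$. Because $\E_x\zeta_x(h)^2=\sum_{i>j'}\lambda_ih_i^2$, the function $F$ is $(1/r)$-Lipschitz in the vector $Y=(\sqrt{\lambda_i}h_i)_{i>j',\,\lambda_i>0}$. Under $P$ this vector is log-concave, and $\Cov Y\preceq C\operatorname{diag}(\lambda_i)$. So $\|\Cov Y\|_{\mathrm{HS}}^2\le C\sum_{i>j'}\lambda_i^2\le C/j'$. By (T2),
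\[
\E_x\big|\Cov_P(g,f_x(\zeta_x))\big|=\Cov_P(g,F)\le C\sqrt{\Var_PF}\le\frac{C}{r\,(j')^{1/4}} .
\]
Summing over the $J(j)$ cells shows that the left hand side of (\ref{indep}) is at most $C\rho/r=Cr$.

\emph{General functions.} Let $\chi_x^\pm(s)=\int_0^1\chi_x(s\pm rv)\,dv$, with corresponding functions $\psi_x^\pm$. The $\chi^\pm_x$ are non-decreasing and $(1/r)$-Lipschitz. They satisfy $\chi_x^-\le\chi_x\le\chi_x^+$ and $\int(\chi_x^+-\chi_x^-)\,ds\le r$. The density bound gives
\[
P\big((\chi_x^+-\chi_x^-)(u_x+\xi_x)\big)\le Cr .
\]
The Lipschitz case, with $Q=P$ and $\phi_x=1$, then gives $\E_xP\big((\psi_x^+-\psi_x^-)(u_x)\big)\le Cr$. So replacing $\chi_x$ by $\chi_x^-$ changes the left hand side of (\ref{indep}) by at most $Cr$. The total is at most $Cr$, and we choose $r$ so that this is at most $\kappa$.
\end{proof}

\section{The leading directions do not overfit}\label{nofit}

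In the next lemma the number $j$ of directions may be far larger than the number $T$ of examples. It matters that $\delta$ does not depend on $D$.

\begin{lemma}\label{lemfit}
For all $A\ge1$ and $\epsilon>0$ there is $\delta>0$, and for every $D\in\mathbb N$ there is $T_0$, such that the following holds for integers $T\ge T_0$. Let $P$ and $G'\le e^{AT}P$ be log-concave, let the model be in normal position for $G'$, and let $j\ge D$ satisfy $\sum_{D<i\le j}\lambda_i\le\delta$. Let $f_x=\phi_x(u_x)$, where the $\phi_x:\R\to[0,1]$ are non-decreasing and $1$-Lipschitz. Let $T\le t\le2T$ and $\x\sim\mu^t$. If $Q$ is a probability measure depending on $\x$, and $Q\le e^{AT}P$ with probability at least $1-\vartheta$, then
\[
\E\,Q\Big(\frac1t\sum_{i=1}^tf_{x_i}-\E_xf_x\Big)\le\epsilon+\vartheta .
\]
\end{lemma}

\begin{proof}
We will choose $r,\alpha,\delta\in(0,1)$ in this order. Extend $\x$ to an iid sample $x_1,\dots,x_{2t}$, and let $k=\lceil\alpha T\rceil$ and $q=(2A+10)T$. We take $T$ so large that $\alpha T\ge2D$ and $k^D\le4^k$.

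\emph{A convex set of large measure.} For $I\subseteq\{1,\dots,2t\}$ with $|I|=k$, let $u_I=(u_{x_i})_{i\in I}$, a linear map into $\R^k$. If it is not surjective, let $\mathcal K_I=\R^d$. Otherwise $u_I$ has an upper semicontinuous log-concave density $\varrho$ under $P$, with maximum $M_I=\varrho(z_0)$. In that case put
\[
S_I=\{z\in\R^k:\varrho(z)\ge e^{-q}M_I\},\qquad\mathcal K_I=u_I^{-1}(S_I).
\]
The set $S_I$ is convex and has Lebesgue measure at most $e^q/M_I$. By log-concavity,
\[
P(\mathcal K_I^c)\le e^{-q/2}\int\sqrt{\varrho(z)\varrho(z_0)}\,dz\le e^{-q/2}\int\varrho\Big(\frac{z+z_0}2\Big)dz=2^ke^{-q/2}.
\]
There are at most $2^{4T}$ sets $I$, and $k\le T$. So $\mathcal K=\bigcap_I\mathcal K_I$ satisfies $P(\mathcal K^c)\le2^{5T}e^{-q/2}\le e^{-AT-T}$.

\emph{Its projections are small.} Let $\Theta=\sum_{i\le2t}\sum_{D<l\le j}a_{x_i,l}^2$. Then $\E\Theta\le4T\delta$, so the event $\mathcal A=\{\Theta\le4T\sqrt\delta\}$ has probability at least $1-\sqrt\delta$. The covariance matrix of $u_I$ under $G'$ is the Gram matrix of the vectors $(a_{x_i,l})_{l\le j}$, $i\in I$. It has trace at most $k$. It is also the sum of a matrix of rank at most $D$ and a positive semidefinite matrix of trace at most $\Theta$. Hence its smallest $k-D$ eigenvalues sum to at most $\Theta$. On $\mathcal A$, and provided $8\sqrt\delta\le\alpha$,
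\[
\det\Cov_{G'}u_I\le k^D\Big(\frac{\Theta}{k-D}\Big)^{k-D}\le4^k\Big(\frac{8\sqrt\delta}{\alpha}\Big)^{k/2}.
\]
The density of $u_I$ under $G'$ is at most $e^{AT}M_I$. So (T1) bounds $M_I$ from below, and
\begin{equation}\label{vol}
\operatorname{vol}(S_I)^{1/k}\le2\sqrt{2\pi e}\;e^{(3A+10)/\alpha}\Big(\frac{8\sqrt\delta}\alpha\Big)^{1/4}.
\end{equation}
Given $r$ and $\alpha$, we take $\delta$ so small that the right hand side is less than $\gamma=c_0r$.

\emph{No shattering.} Suppose that, on $\mathcal A$, the set $\mathcal F=\{(f_{x_i}(h))_{i\le2t}:h\in\mathcal K\}$ were to $\gamma$-shatter some $I$ of size $k$, with levels $b_i$. Let $z_i=\max\{s:\phi_{x_i}(s)\le b_i\}$. As $\phi_{x_i}$ is non-decreasing and $1$-Lipschitz, $\phi_{x_i}(s)\ge b_i+\gamma$ implies $s\ge z_i+\gamma$. So for every $I'\subseteq I$ the convex set $u_I(\mathcal K)$ has a point whose coordinates are at most $z_i$ on $I'$ and at least $z_i+\gamma$ on $I\setminus I'$. No hyperplane separates a point of the cube $\prod_{i\in I}[z_i,z_i+\gamma]$ from all of these $2^k$ points, so their convex hull contains the cube. Then $u_I$ is surjective and $\operatorname{vol}(S_I)\ge\gamma^k$, which contradicts (\ref{vol}). By (T3), $\mathcal F$ is covered by $(2/r)^{C_0k}$ balls of radius $r$, with centers that we may take in $[0,1]^{2t}$.

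\emph{Symmetrization.} The expectation in the lemma equals $\E\,Q\big(t^{-1}\sum_{i\le t}(f_{x_i}-f_{x_{t+i}})\big)$. When $Q\le e^{AT}P$ we have $Q(\mathcal K^c)\le e^{-T}$. So the expectation is at most
\[
\vartheta+e^{-T}+\sqrt\delta+\E\Big[1_{\mathcal A}\sup_{h\in\mathcal K}\frac1t\sum_{i\le t}\big(f_{x_i}(h)-f_{x_{t+i}}(h)\big)\Big]_+ .
\]
Both $\mathcal K$ and $\mathcal A$ are invariant under permutations of the $2t$ examples, so we may insert independent random signs in the sum. Passing to the centers of the cover costs at most $2r$. The maximal inequality for finitely many sub-Gaussian variables and $k/t\le2\alpha$ then bound the last term by
\[
2r+\sqrt{2\big(\ln2+C_0k\ln(2/r)\big)/t}\le2r+\sqrt{4C_0\alpha\ln(2/r)+2/T}.
\]
Choosing first $r$, then $\alpha$, then $\delta$ small, and finally $T_0$ large, completes the proof.
\end{proof}

\section{Proof of Proposition \ref{decor}}\label{proofdecor}

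We first treat a short run of examples, with $P$ in the role of the prior. Let $P_t$ be proportional to $w_{x_1}\cdots w_{x_t}P$. If this measure is zero, let $P_t$ be some fixed log-concave measure.

\begin{lemma}\label{window}
For all $K\ge2$ and $A\ge1$ there is $\delta>0$, and for every $D\in\mathbb N$ there are integers $T$ and $D'>D$, such that the following holds. Let $P$ and $G'\le e^{AT}P$ be log-concave, and suppose that
\[
\sum_{D<i\le D'}\lambda_i(G')\le\delta\qquad\text{and}\qquad\Pr\big\{P(w_{x_1}\cdots w_{x_{2T}})<e^{-AT}\big\}\le K^{-3}.
\]
If $t$ is uniform on $\{T,\dots,2T-1\}$ and $x\sim\mu$, independently of each other and of the $x_i$, then
\[
\E\big[c(P_t,x)\,1\{\sigma_x(P_t)\ge\sigma_x(G')\}\big]\le6/\sqrt K .
\]
\end{lemma}

\begin{proof}
Take $\delta$ and $T_0$ from Lemma \ref{lemfit} with $\epsilon=K^{-3}$, and let $T=\lceil\max(T_0,K^3)\rceil$. Put the model in normal position for $G'$, so that $\sigma_x(G')=1$. Take $D'$ and $j$ from Lemma \ref{lemsplit} with $p=AT$ and $\kappa=e^{-AT}K^{-3}$. Let $\psi_x$ be as in (\ref{indep}), and let
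\[
\phi_x(s)=\frac1{4K}\int_{-2K}^{2K}\chi_x(s+v)\,dv,\qquad f_x=\phi_x(u_x),\qquad \bar f=\E_xf_x .
\]
Both $\phi_x$ and $\psi_x$ are non-decreasing, and $\phi_x$ is $1$-Lipschitz. Let $\mathcal G$ be the event $\{P(w_{x_1}\cdots w_{x_{2T}})\ge e^{-AT}\}$. On $\mathcal G$ we have $P_i\le e^{AT}P$ and $P_{i-1}(w_{x_i})\ge e^{-AT}$ for all $i\le2T$. We may take $x=x_{t+1}$. Lemma \ref{lemsplit} will be applied conditionally on $t$ and $x_1,\dots,x_t$, on the event $\{P_t\le e^{AT}P\}$, which contains $\mathcal G$.

\emph{Step 1: an example barely moves its own $f_x$.} By exchangeability and Lemma \ref{lemfit}, for each value of $t$,
\[
\E P_{t+1}(f_x)=\E P_{t+1}\Big(\frac1{t+1}\sum_{i\le t+1}f_{x_i}\Big)\le\E P_{t+1}(\bar f)+2K^{-3}.
\]
By independence, $\E P_t(f_x)=\E P_t(\bar f)$. The differences $\E P_{t+1}(\bar f)-\E P_t(\bar f)$ telescope when we average over $t$. Hence
\begin{equation}\label{push}
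\E\big[P_{t+1}(f_x)-P_t(f_x)\big]\le2K^{-3}+1/T\le3K^{-3}.
\end{equation}
On $\mathcal G$ the difference in (\ref{push}) equals $\Cov_{P_t}(f_x,w_x)/P_t(w_x)$, and elsewhere it is at least $-1$. Let $W=\Cov_{P_t}(\phi_x(u_x),\psi_x(u_x))$. As a covariance of two non-decreasing functions of $u_x$, it lies in $[0,1]$. Lemma \ref{lemsplit}, used once with $\phi_x$ and once with the constant $1$, gives
\[
\E\big[1_{\mathcal G}|\Cov_{P_t}(f_x,w_x)-W|\big]\le2\kappa .
\]
Since $e^{-AT}\le P_t(w_x)\le1$ on $\mathcal G$, we conclude from (\ref{push}) that
\begin{equation}\label{covsmall}
\E W\le K^{-3}+\E\big[1_{\mathcal G}W/P_t(w_x)\big]\le K^{-3}+4K^{-3}+2\kappa e^{AT}=7K^{-3}.
\end{equation}

\emph{Step 2: $\psi_x(u_x)$ is nearly constant.} We claim that for $s'\ge s+1/K$
\begin{equation}\label{compare}
\psi_x(s')-\psi_x(s)\le K^{-2}+4K^2\big(\phi_x(s')-\phi_x(s)\big).
\end{equation}
Since $\chi_x=\int_0^11\{\chi_x>y\}\,dy$, it suffices to check this when $\chi_x$ is the indicator of a half-line. Then $v\mapsto\chi_x(s'+v)-\chi_x(s+v)$ is the indicator of an interval $I$ of length at least $1/K$, and the left hand side is $G'\{\xi_x\in I\}$. If $I$ misses $[-K,K]$, this is at most $K^{-2}$, because $G'(\xi_x^2)\le1$. Otherwise $I\cap[-2K,2K]$ has length at least $1/K$, so $\phi_x(s')-\phi_x(s)\ge1/(4K^2)$. This proves (\ref{compare}).

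Distinguishing the cases $|s-s'|<1/K$ and $|s-s'|\ge1/K$, we get for all $s,s'$
\begin{align*}
(\psi_x(s')-\psi_x(s))^2\le{}&\psi_x(s+1/K)-\psi_x(s-1/K)+K^{-2}\\
&+4K^2(\phi_x(s')-\phi_x(s))(\psi_x(s')-\psi_x(s)).
\end{align*}
Substituting two independent copies of $u_x$ under $P_t$ yields
\[
\Var_{P_t}\psi_x(u_x)\le\tfrac12P_t\big(\psi_x(u_x+1/K)-\psi_x(u_x-1/K)\big)+\tfrac12K^{-2}+4K^2W .
\]
Let $\mathcal B=\{P_t\le e^{AT}P,\ \sigma_x(P_t)\ge1\}$. On $\mathcal B$, by (T1), the margin $u_x+\xi_x$ has density at most one under $P_t$. Therefore
\[
P_t\big(\chi_x(u_x+\xi_x+1/K)-\chi_x(u_x+\xi_x-1/K)\big)\le2/K .
\]
We apply Lemma \ref{lemsplit} to the two shifts of $\chi_x$ and use (\ref{covsmall}) to obtain
\[
\E\big[1_{\mathcal B}\Var_{P_t}\psi_x(u_x)\big]\le\frac1K+\kappa+\frac1{2K^2}+\frac{28}K\le\frac{30}K .
\]

\emph{Step 3: decorrelation.} For an independent $x'\sim\mu$ consider the signed measure $Q=(w_{x'}-P_t(w_{x'}))P_t$, which satisfies $|Q|\le P_t$. Then
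\[
|\Cov_{P_t}(w_x,w_{x'})|=|Q(w_x)|\le\sqrt{\Var_{P_t}\psi_x(u_x)}+\big|Q\big(w_x-\psi_x(u_x)\big)\big| .
\]
Lemma \ref{lemsplit} bounds the expectation of the last term on $\mathcal B$ by $\kappa$. So the expectation in the statement is at most $\sqrt{30/K}+\kappa+K^{-3}\le6/\sqrt K$.
\end{proof}

It remains to find a gap in the spectrum, and to remove the condition on $\sigma_x$. For the second purpose we let $G'$ be an independent copy of the posterior.

\begin{proof}[Proof of Proposition \ref{decor}]
We may assume $B\ge1$. Fix $K\ge2$, let $A=BK^4$, and take $\delta$ from Lemma \ref{window}. Let $m$ be uniform on $\{0,\dots,N-1\}$ and independent of the examples.

Put $D_0=1$, and let $T_k$ and $D_{k+1}$ be the integers which Lemma \ref{window} provides for $D=D_k$. The eigenvalues sum to one, so for some $k<\lceil K/\delta\rceil$
\begin{equation}\label{gap}
\E\sum_{D_k<i\le D_{k+1}}\lambda_i(G_m)\le\delta/K .
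\end{equation}
The index $k$ depends on the model and on $N$, but $T=T_k$ is bounded in terms of $B$ and $K$. If $t$ is uniform on $\{T,\dots,2T-1\}$, the laws of $m+t$ and of $m$ therefore differ by $o(1)$ in total variation.

Condition on $m$ and $x_1,\dots,x_m$, and put $P=G_m$. Let $G$ and $G'$ be conditionally independent copies of $G_{m+t}$, each formed with its own $t$ and its own further examples. We show that, within $\mathcal E_m$, the hypotheses of Lemma \ref{window} rarely fail.

(a) Consider the indices $m$ with $\Lambda_m\le BN$ and $\Lambda_{m+2T}-\Lambda_m>AT$. As $\Lambda_m$ is nonnegative and non-decreasing, each residue class modulo $2T$ contains at most $BN/(AT)+1$ of them. So for our random $m$ this event has probability at most $2B/A+2T/N=2K^{-4}+o(1)$. By Markov's inequality, its conditional probability exceeds $K^{-3}$ with probability at most $2/K+o(1)$.

(b) If $\mathcal E_m$ holds and this conditional probability is at most $K^{-3}$, then $G'\le e^{AT}P$ except with conditional probability $K^{-3}$.

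(c) By (\ref{gap}) and Markov's inequality, $\sum_{D_k<i\le D_{k+1}}\lambda_i(G')\le\delta$ except with probability $1/K+o(1)$.

These exceptional probabilities add up to at most $4/K+o(1)$. Applying Lemma \ref{window} conditionally on $P$ and $G'$ gives
\[
\E\big[1_{\mathcal E_m}\,c(G,x)\,1\{\sigma_x(G)\ge\sigma_x(G')\}\big]\le9/\sqrt K+o(1).
\]
Given $m$, $x_1,\dots,x_m$ and $x$, the measures $G$ and $G'$ are iid. Using Jensen's inequality, then the symmetry between $G$ and $G'$, and then $c(G',x)\le1$, we get
\begin{align*}
\big(\E[1_{\mathcal E_m}c(G,x)]\big)^2&\le\E\big[1_{\mathcal E_m}c(G,x)\,c(G',x)\big]\\
&\le2\,\E\big[1_{\mathcal E_m}c(G,x)\,1\{\sigma_x(G)\ge\sigma_x(G')\}\big]\le18/\sqrt K+o(1).
\end{align*}
Finally, $\mathcal E_{m+t}\subseteq\mathcal E_m$, and $m+t$ has nearly the law of $m$. Hence
\[
\E\big[1_{\mathcal E_m}c(G_m,x)\big]\le\E\big[1_{\mathcal E_{m+t}}c(G_{m+t},x)\big]+o(1)\le\sqrt{18}\,K^{-1/4}+o(1).
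\]
Since $K$ was arbitrary, the proposition follows.
\end{proof}

\end{document}
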